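\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\KRR}{\mathrm{KRR}}
\newcommand{\tauhat}{\widehat{\tau}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\vhat}{\widehat{v}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\bf\Large The price of unknown heteroskedasticity:\\
Exact efficiency loss in off-policy estimation without overlap}
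\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider estimating a linear functional of a regression function that
lies in a reproducing kernel Hilbert ball, with no overlap assumption. We
ask how many observations it is worth to know the conditional variance
function, when that function is fixed but otherwise arbitrary. For Sobolev
classes of integer order the answer takes only two values, whatever the
functional and the design density. The knowledge is asymptotically worthless
if the semi-parametric efficiency bound is finite, or if the minimax risk is
slowly varying. In every other case it is worth a factor of exactly
$(\varkappa+\varkappa^{-1})^2/4$ in sample size, where $\varkappa$ is the
ratio between the upper and lower bounds on the noise level, and unweighted
kernel ridge regression attains this factor. For Gaussian noise, the exact
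factor is a ratio of Fisher informations of order $\sqrt{\varkappa}$, and an
iterated kernel regression approaches it. For an arbitrary continuous
kernel, we prove that adaptation without loss is possible if and only if the
normalized squares of the least favorable functions are uniformly
integrable. This condition can hold even when the target lies outside the
support of the data. In particular, the results answer in the negative a
question of Mou, Ding, Wainwright and Bartlett.
\end{abstract}

\section{Introduction}

In causal inference and off-policy evaluation, the noise level of an outcome
typically depends on the state and the action in an unknown way. When the
data cover the target well, this is harmless in large samples. The efficient
weights are given by the importance ratio, which does not involve the
conditional variance, and so the semi-parametric bound~\cite{hahn} can be
attained without estimating that variance.

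The situation changes when coverage is poor. Suppose that we observe $n$
i.i.d.\ state-action pairs $Z_i=(X_i,A_i)$ and outcomes $Y_i$ with
\[
\E[Y_i\mid Z_i]=\mu(Z_i),\qquad \var(Y_i\mid Z_i)=v(Z_i),
\]
and that we wish to estimate a linear functional $L(\mu)$, such as the value
of a target policy. Mou, Ding, Wainwright and Bartlett~\cite{mdwb}
determined the optimal risk up to a universal constant when $\mu$ lies in a
ball of a reproducing kernel Hilbert space (RKHS), including cases in which
the semi-parametric bound is infinite. Their optimal procedure is a kernel
ridge regression (KRR) weighted by an estimate of $1/v$. Its analysis
assumes that $v$ can be estimated accurately at every point, and their
concluding section asks whether such an assumption can be avoided.

We study a quantitative question that lies behind theirs: \emph{how many
observations is the variance function worth?} More precisely, we seek the
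smallest $c$ such that one estimator, using $n$ observations, asymptotically
matches an oracle that knows $v$ and uses $n/c$ observations, for every
fixed $v$. We call this number the \emph{price}. Since $v$ is held fixed as
$n$ grows, it can always be estimated consistently in $L^1$. The issue is
whether this kind of consistency is of any use.

\subsection{An illustrative example}\label{sec:illus}

Take the missing data problem of~\cite{mdwb}. The state is uniform on
$[0,1]$, the outcome is observed with probability $(1-x)^\alpha$, the
regression function lies in a first-order Sobolev ball, and the target is
its integral. Suppose that $v$ takes values in $[a,b]$, and put
$\varkappa=\sqrt{b/a}$. Our theory gives the following prices.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Efficiency bound & General noise & Gaussian noise\\
\midrule
$\alpha<1$ & finite & $1$ & $1$\\
$\alpha\ge1$ & infinite & $(\varkappa+\varkappa^{-1})^2/4$ &
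of order $\sqrt\varkappa$\\
\bottomrule
\end{tabular}
\end{center}
At $\alpha=1$, the optimal mean-squared error exceeds the parametric one
only by a logarithmic factor. Nonetheless the price jumps there to its
largest possible value, which for general noise and $\varkappa=10$ is
about $25$.

The reason is that for $\alpha\ge1$, almost all the variance of an optimal
estimator comes from a shrinking neighborhood of $x=1$. A single measurable
function can oscillate ever more finely on such neighborhoods. The oracle
then favors the quiet observations and faces the harmonic mean of $v$.
Without knowing which observations are quiet, one faces the arithmetic mean.
If the noise is known to be Gaussian, the size of a residual says something
about its variance, and a nonlinear estimator recovers part of the loss.

\subsection{Our contributions}

\begin{itemize}
\item We identify a constant $\GG$, depending only on the noise model and on
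$\varkappa$, that bounds the price for every continuous kernel, atomless
design and functional (Theorem~\ref{thm:upper}). The estimators use neither
the behavioral policy nor an estimate of $v$, and we impose no condition on
the effective dimension.
\item We characterize the problems that allow adaptation without loss
(Theorem~\ref{thm:dich}). Either one estimator adapts to every $v$, or each
estimator fails at all $v$ outside a meager set.
\item We give a condition under which the price equals $\GG$
(Theorem~\ref{thm:full}). For Sobolev classes we deduce that the price is
always $1$ or $\GG$, and we determine which (Theorem~\ref{thm:sob}). In
contrast, we exhibit an extrapolation problem with no overlap at all whose
price is $1$ (Proposition~\ref{prop:extra}).
\end{itemize}

\paragraph{Notation:} We write $Pg=\int g\,dP$. The symbol $\|\cdot\|$
denotes the RKHS norm of a function, the Euclidean norm of a vector, or the
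corresponding operator norm, and $\|\cdot\|_2$ is the $L^2(P)$ norm. Scalar
functions act on vectors entrywise, and $\circ$ is the entrywise product. A
set is \emph{meager} if it is a countable union of nowhere dense sets.

\subsection{Related work}

\paragraph{Linear functionals under limited overlap:} Khan and
Tamer~\cite{kt} studied treatment effects with an infinite efficiency bound.
Minimax linear estimation~\cite{donoho} was brought to treatment effects by
Armstrong and Koles\'ar~\cite{ak}, among others, and Hirshberg et
al.~\cite{hmz} proved that under-smoothed KRR is efficient under strict
overlap. The paper~\cite{mdwb} is the closest to ours, and supplies our
benchmark. Our bound on the sample version of this benchmark uses the
leave-one-out method of Mourtada and Rosasco~\cite{mr}. We use Low's
observation~\cite{low} that the trade-off between worst-case bias and
variance can be determined exactly, even among nonlinear estimators.

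\paragraph{Adaptation to heteroskedasticity:} In linear models,
Carroll~\cite{carroll} and Robinson~\cite{robinson} showed that an unknown
variance function costs nothing asymptotically, the latter without
smoothness assumptions. Efromovich and Pinsker~\cite{ep} obtained sharp
adaptive results for integrated loss. Theorem~\ref{thm:dich} determines how
far Robinson's phenomenon extends to functionals on an RKHS. The Kantorovich
constant $(a+b)^2/(4ab)$ is the classical bound on the inefficiency of
ordinary least squares~\cite{bw}. Here it also appears as a lower bound for
all estimators, at a fixed variance function.

\paragraph{Unstructured variances and least favorable mixtures:} A separate
literature assigns an unrelated unknown variance to each observation; see
\cite{ly,cv} for mean estimation and \cite{cs} for linear regression. Those
results concern finite-dimensional parameters and variance profiles that
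change with $n$. The mixture behind the exponent in
Proposition~\ref{prop:G} is of the kind used by Liang and Yuan~\cite{ly}.
Our choice of score follows Huber's minimax argument, and our iteration is a
kernel version of his method of modified residuals~\cite{huber}. Hiding a
nuisance function in fine oscillations goes back at least
to~\cite{rb,rr}. Three-point outcome laws were used for variance estimation
by Aronow and Lopatto~\cite{al}.

\section{Problem set-up and preview}

\subsection{Observation model and risk}

Let the state-action space $\UU$ be a compact metric space, and let the law
$P$ of $Z$ have no atoms, as is the case when the state is continuous. Let
$\HH$ be the RKHS of a continuous kernel $\mathcal K$ on $\UU$. We assume
that $\mu$ lies in its unit ball $\BB$; other radii can be absorbed into the
kernel. The target is $L(\mu)=\int\mu\,dL$, where $L$ is a known finite
signed measure that does not annihilate $\HH$. The choice
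$dL=d\omega(\cdot\mid x)\,d\xi(x)$ gives the policy values and treatment
effects of~\cite{mdwb}. An unknown state distribution $\xi$ is discussed
after Theorem~\ref{thm:upper}. We assume no relation between $L$ and $P$.

Fix $0<a<b$. Let $\VV$ be the set of measurable functions $v:\UU\to[a,b]$,
which is a complete metric space under the $L^1(P)$ distance. For the noise
$W=Y-\mu(Z)$ we consider two models.
\begin{description}
\item[General model:] $\E[W\mid Z]=0$, $\E[W^2\mid Z]=v(Z)$ and
$\E[W^4\mid Z]\le m_4$, for a fixed $m_4\ge8b^2$.
\item[Gaussian model:] $W\mid Z\sim N(0,v(Z))$.
\end{description}
Our lower bounds in the general model use only bounded noise, so they also
hold under the sub-Gaussian assumption of~\cite{mdwb}. We measure accuracy by
\begin{equation}\label{eq:risk}
\Risk_n(\tauhat;v):=\sup\{\E\tauhat_n-L(\mu)\}^2+\sup\var(\tauhat_n).
\end{equation}
Both suprema run over $\mu\in\BB$ and over the noise laws in the model that
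have variance function $v$. This risk lies between the worst-case
mean-squared error and twice that error. We use it because it permits exact
constants. In all lower bounds, the estimator may depend on $P$.

\subsection{The oracle benchmark and the price}

For a real number $t>0$, define
\begin{equation}\label{eq:M}
Q_{t,v}(g):=\|g\|^2+tP(g^2/v),\qquad
M_t(v):=\max_{g\in\HH}\{2L(g)-Q_{t,v}(g)\}
=\max_{g\ne0}\frac{L(g)^2}{Q_{t,v}(g)}.
\end{equation}
In the notation of~\cite{mdwb}, we have
$nM_n(v)=\bar u^\top(\mathbf\Gamma_\sigma+n^{-1}\mathbf\Lambda^{-1})^{-1}\bar u$,
which is their variance functional. We abbreviate $M_t(1)$ to $M_t$. For the
risk~\eqref{eq:risk}, this functional is asymptotically exact.

\begin{proposition}\label{prop:oracle}
In both models, $\inf_{\tauhat}\Risk_n(\tauhat;v)=(1+o(1))M_n(v)$ uniformly
in $v\in\VV$, where the estimator may depend on $v$.
\end{proposition}
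\noindent See Section~\ref{sec:pfupper} for the proof.

\medskip
Accordingly, the \emph{price} $c^*$ is the infimum of all $c\ge1$ for which
a single sequence of estimators satisfies
\begin{equation}\label{eq:price}
\limsup_{n\to\infty}\frac{\Risk_n(\tauhat;v)}{M_{n/c}(v)}\le1
\end{equation}
for every $v\in\VV$. We say that $\tauhat$ \emph{adapts at $v$} if
\eqref{eq:price} holds at $v$ with $c=1$.

Two objects govern the price. Let $f_{t,v}$ be the solution of the first
problem in~\eqref{eq:M}; it is the least favorable direction. The
\emph{variance profile} is the function
\[
\eta_{t,v}:=\frac{t\,f_{t,v}^2}{v\,M_t(v)},\qquad\text{which satisfies }
P\eta_{t,v}\le1.
\]
Its integral over a set is the fraction of the oracle risk due to noise in
that set.

The second object does not depend on the kernel, the design or the target.
For a probability measure $\nu$ on $[a,b]$, let $J(\nu):=\int u^{-1}d\nu(u)$.
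In the general model, put $I(\nu):=1/\int u\,d\nu(u)$. In the Gaussian
model, let $I(\nu)$ be the Fisher information for location of the mixture
$\int N(0,u)\,d\nu(u)$. Thus $J$ and $I$ measure the information in one
observation when its variance is revealed and when it is hidden. In both
models, $1/b\le I(\nu)\le J(\nu)\le1/a$, and the Cauchy--Schwarz inequality
gives $I(\nu)<J(\nu)$ unless $\nu$ is a point mass. Define
\[
\GG:=\sup_\nu J(\nu)/I(\nu)>1.
\]

\begin{proposition}\label{prop:G}
Let $\varkappa=\sqrt{b/a}$. In the general model,
$\GG=(\varkappa+\varkappa^{-1})^2/4$. In the Gaussian model,
$\sqrt\varkappa/6\le\GG\le4\sqrt\varkappa$, and for each $c>\GG$ there is an
odd function $\psi\in C_c^\infty(\mathbb R)$ such that
\begin{equation}\label{eq:psi}
\E_{W\sim N(0,u)}\big[2\psi'(W)-\psi(W)^2\big]\ge\frac1{cu}
\qquad\text{for all }u\in[a,b].
\end{equation}
In both models, the supremum defining $\GG$ may be restricted to finitely
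supported $\nu$.
\end{proposition}
\noindent See Appendix~\ref{app:G} for the proof.

\section{Main results and their consequences}

\subsection{An upper bound for every instance}

For $y\in\mathbb R^n$, let $\KRR_\rho(y)$ be the minimizer over $\HH$ of
$\sum_i\{y_i-g(Z_i)\}^2+\rho\|g\|^2$. Write $\Phi g=(g(Z_i))_{i\le n}$, and
let $H$ be the hat matrix, so that $\Phi\,\KRR_\rho(y)=Hy$.

\paragraph{Procedure for the general model:} Return
$\tauhat_n=L(\KRR_\rho(Y))$ with $\rho=(a+b)/2$.

\paragraph{Procedure for the Gaussian model:} Fix $c>\GG$ and a function
$\psi$ satisfying~\eqref{eq:psi}. Set $\rho=1/\|\psi'\|_\infty$,
$\delta=\max\{n^{-1},\max_iH_{ii}\}$ and
$k=\lceil\sqrt{\log(1/\delta)}\,\rceil$. Compute
\begin{equation}\label{eq:iter}
\mu_0=\KRR_\rho(Y),\qquad
\mu_{j+1}=\KRR_\rho\big(\Phi\mu_j+\rho\,\psi(Y-\Phi\mu_j)\big),
\end{equation}
and return $\tauhat_n=L(\mu_k)$.

\begin{theorem}\label{thm:upper}
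\emph{(a)} Take $c=\GG$ in the general model and any $c>\GG$ in the Gaussian
model. The procedures above satisfy
\[
\limsup_{n\to\infty}\ \sup_{v\in\VV}\
\frac{\Risk_n(\tauhat;v)}{M_{n/c}(v)}\le1.
\]
In particular, $c^*\le\GG$.

\emph{(b)} In both models, every sequence of estimators satisfies
$\liminf_n\sup_{v\in\VV}\Risk_n(\tauhat;v)/M_{n/\GG}(v)\ge1$.
\end{theorem}
\noindent See Section~\ref{sec:pfupper} for the proof.

\medskip
Part (b) applies even under strict overlap. The classical adaptivity of
efficient estimators is therefore a statement about fixed $v$, which is why
we defined the price pointwise.

Suppose that $\xi$ is the unknown law of the state, that
$\int d|\omega(\cdot\mid x)|\le1$, and that $nM_n\to\infty$. The fitted
function $\widehat\mu$ in either procedure does not depend on $L$, and the
proof shows that $\sup_z\E\widehat\mu(z)^2=O(1)$. Replacing $\xi$ by the
empirical law of $\eps n$ held-out states thus adds an error of mean square
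$O(1/(\eps n))=o(M_n)$. Since $\eps$ is arbitrary, the bound $c^*\le\GG$
persists. Our lower bounds also persist, since they allow $\xi$ to be known.

\subsection{When adaptation is free}\label{sec:free}

Consider the following \emph{reweighted procedure}. Fix finite Borel
partitions of $\UU$ that have at most $n^{1/4}$ cells and whose mesh tends
to zero. Using the first $n_0=\lceil\sqrt n\,\rceil$ observations, let
$\vhat$ be the empirical variance of the outcomes in each cell, clipped to
$[a,b]$ and set to $a$ on empty cells. Using the remaining observations,
minimize $\sum_i\{Y_i-g(Z_i)\}^2/\vhat(Z_i)+\|g\|^2$, and apply $L$ to the
minimizer.

\begin{theorem}\label{thm:dich}
In both models, the following dichotomy holds.
\begin{enumerate}
\item[(a)] If the sequence $(\eta_{n,v})_{n\ge1}$ is uniformly integrable
under $P$ for every $v\in\VV$, then the reweighted procedure adapts at every
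$v\in\VV$.
\item[(b)] Otherwise, for every sequence of estimators, the set of $v$ at
which it adapts is meager in $\VV$.
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{sec:pfdich} for the proof.

\medskip
Thus a failure of uniform integrability at a single $v$ rules out adaptation
at a generic one. The next result gives two simple sufficient conditions for
case (a). The increasing limit
$\lim_t tM_t(v)=\sup_gL(g)^2/P(g^2/v)$ is the semi-parametric efficiency
bound, and whether it is finite does not depend on $v$. We call $M_t$
\emph{slowly varying} if $M_{\lambda t}/M_t\to1$ for all $\lambda>0$. By
monotonicity, it suffices that this hold for one $\lambda\ne1$.

\begin{corollary}\label{cor:free}
Case (a) holds if the efficiency bound is finite, or if $M_t$ is slowly
varying.
\end{corollary}
\noindent See Section~\ref{sec:pfcor} for the proof.

\subsection{When the full price is paid}

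At the opposite extreme from uniform integrability, the entire variance
profile escapes into sets of vanishing probability.

\begin{theorem}\label{thm:full}
Suppose that $\eta_{t,1}\to0$ in $P$-probability as $t\to\infty$. In both
models, for every $c\in[1,\GG]$ and every sequence of estimators, all
$v\in\VV$ outside a meager set satisfy
\begin{equation}\label{eq:full}
\limsup_{n\to\infty}\frac{\Risk_n(\tauhat;v)}{M_{n/c}(v)}
\ \ge\ \limsup_{t\to\infty}\frac{M_{t/\GG}}{M_{t/c}}.
\end{equation}
Consequently, $c^*=\GG$ unless $M_t$ is slowly varying.
\end{theorem}
\noindent See Section~\ref{sec:pffull} for the proof.

\medskip
In this regime, no method of learning $v$ improves on the price paid by the
procedures of Theorem~\ref{thm:upper}, which do not estimate it at all.

\subsection{Consequences for some concrete examples}

\subsubsection{Sobolev classes with an arbitrary design density}

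Let $\UU$ be a finite disjoint union of $d$-dimensional cubes or flat tori;
this allows discrete as well as continuous actions. For an integer $s>d/2$,
let $\HH$ be a closed subspace of the Sobolev space $H^s(\UU)$, with an
equivalent norm of the form
\[
\|g\|^2=\sum_{|\gamma|\le s}c_\gamma\int(\partial^\gamma g)^2,\qquad
c_\gamma\ge0,\quad c_\gamma>0\text{ for }|\gamma|=s.
\]
On each component of $\UU$, we require that $\HH$ either vanish or contain
all smooth functions with compact support in the interior. Boundary
conditions are thus allowed.

\begin{theorem}\label{thm:sob}
In this setting, let $P$ have any Lebesgue density, and let $L$ be any
finite signed measure that does not annihilate $\HH$. If the efficiency
bound is infinite, then $\eta_{t,1}\to0$ in $P$-probability. Hence, in both
models,
\[
c^*=\begin{cases}
1&\text{if the efficiency bound is finite or $M_t$ is slowly varying,}\\
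\GG&\text{otherwise.}
\end{cases}
\]
\end{theorem}
\noindent See Section~\ref{sec:pfsob} for the proof.

\medskip
We now translate this into mean-squared error. Suppose that the efficiency
bound is infinite and that $M_t\le t^{-r+o(1)}$ for some $r>0$. Telescoping
along $t=\GG^j$ gives $\limsup_tM_{t/\GG}/M_t\ge\GG^r$. By~\eqref{eq:full}
with $c=1$, every sequence of estimators satisfies
\begin{equation}\label{eq:mse}
\limsup_{n\to\infty}\frac{\sup\E\{\tauhat_n-L(\mu)\}^2}{M_n(v)}
\ge\tfrac12\GG^{\,r}\qquad\text{for all $v$ outside a meager set.}
\end{equation}
For the example in Section~\ref{sec:illus}, Proposition~1 and Corollary~1
of~\cite{mdwb} show that $M_t$ has order $t^{-1}$ for $\alpha<1$, order
$t^{-1}\log t$ for $\alpha=1$, and order $t^{-3/(\alpha+2)}$ for $\alpha>1$.
This gives the table, and \eqref{eq:mse} with $r=3/(\alpha+2)$ for
$\alpha\ge1$. In their example with $d_a$-dimensional continuous actions,
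each deterministic target policy defines a singular measure $L$, and
$M_t=O(t^{-1+d_a/(2s)})$ by their Corollary~2. For integer $s$, every such
policy therefore has price $\GG$.

The right-hand side of~\eqref{eq:mse} is unbounded in $\varkappa$. Hence the
benchmark of~\cite{mdwb} cannot be attained up to a universal constant
without an assumption on $v$, even for Gaussian noise and a known behavioral
policy.

\subsubsection{Extrapolation beyond the support}

One might expect every functional with a polynomial rate slower than
$n^{-1}$ to behave in the same way. This is false. Suppose that doses are
logged in $[-1,1]$ according to the arcsine law $P$, and that the target $L$
is evaluation at an untried dose $\cosh\beta>1$. On $\UU=[-1,\cosh\beta]$,
take the kernel $\sum_{j\ge0}e^{-2\lambda j}T_j(z)T_j(z')$, where
$\lambda>\beta>0$ and $T_j$ are the Chebyshev polynomials.

\begin{proposition}\label{prop:extra}
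In this problem $M_t\asymp t^{-1+\beta/\lambda}$, and the reweighted
procedure adapts at every $v\in\VV$.
\end{proposition}
\noindent See Appendix~\ref{app:extra} for the proof.

\section{Proofs}

Constants $C$ may depend on $(a,b,m_4,\mathcal K,L,c,\psi)$ and may change
from line to line. They do not depend on $n$, $v$, $\mu$ or the noise law.
Let $\phi(z)=\mathcal K(z,\cdot)$, and let $\ell\in\HH$ represent $L$. We
also write $Q_{t,v}$ for the associated bilinear form, so that
\[
Q_{t,v}(f_{t,v},g)=L(g)\ \text{ for all }g\in\HH,\qquad
M_t(v)=L(f_{t,v})=Q_{t,v}(f_{t,v}).
\]
By~\eqref{eq:M}, the quantity $M_t(v)$ is nonincreasing in $t$ and
nondecreasing in $v$, while $tM_t(v)$ is nondecreasing in $t$. Moreover,
$M_t(v)$ and $\eta_{t,v}$ depend on $(t,v)$ only through $t/v$. In
particular, $M_t(v)\asymp M_n\gtrsim1/n$ whenever $t\asymp n$ and
$v\asymp1$.

\subsection{Auxiliary results}

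\begin{lemma}\label{lem:pert}
Let $v,v'$ be bounded above and away from zero, and put $f=f_{t,v}$ and
$f'=f_{t,v'}$. Then
\begin{equation}\label{eq:id}
M_t(v')-M_t(v)=Q_{t,v'}(f'-f)+tP\{(1/v-1/v')f^2\}.
\end{equation}
If $v,v'\in\VV$, then also
\begin{equation}\label{eq:pert}
Q_{t,v'}(f'-f)+|M_t(v')-M_t(v)|\le C\,M_t(v)\,P(\eta_{t,v}|v-v'|).
\end{equation}
\end{lemma}
\begin{proof}
Completing the square gives $M_t(v')=2L(f)-Q_{t,v'}(f)+Q_{t,v'}(f'-f)$,
which is~\eqref{eq:id}. Next, $Q_{t,v'}(f'-f,g)=tP\{(1/v-1/v')fg\}$. Taking
$g=f'-f$ and applying the Cauchy--Schwarz inequality yields
$Q_{t,v'}(f'-f)\le tP\{v'(1/v-1/v')^2f^2\}$, and \eqref{eq:pert} follows.
\end{proof}

Let $\delta_n$ be the supremum of $g(z)^2$ over $z\in\supp P$ and
$Q_{n,b}(g)\le1$. Define $\widehat\delta_n$ in the same way, with the
constraint $\|g\|^2+\sum_{i\le n}g(Z_i)^2\le1$.

\begin{lemma}\label{lem:lev}
We have $\delta_n\to0$. For each $\eps>0$, the probability that
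$\widehat\delta_n>\eps$ decays exponentially in $n$.
\end{lemma}
\begin{proof}
Cover $\supp P$ by finitely many open balls, centered in $\supp P$, on each
of which $\phi$ oscillates by at most $\eps$. Each ball has positive
probability. Outside an event of exponentially small probability, each
contains at least $\eps^{-2}$ sample points. A feasible $g$ then satisfies
$|g|\le\eps$ somewhere in each ball, so that $|g|\le2\eps$ on $\supp P$. The
same argument applies to $\delta_n$ once every ball has probability at least
$b/(n\eps^2)$.
\end{proof}

The next lemma compares a weighted regression with its population version.
Fix $0<w_-\le w_+$ and a measurable $w:\UU\to[w_-,w_+]$. Let $(Z_i,\zeta_i)$
be i.i.d., with $\E[\zeta_i\mid Z_i]=0$ and
$\chi(z):=\E[\zeta_i^2\mid Z_i=z]\le C$. Define
\begin{equation}\label{eq:S}
S:=\mathrm{Id}+\sum_{i\le n}w(Z_i)\,\phi(Z_i)\otimes\phi(Z_i),\qquad
\Delta_*:=S^{-1}(\Phi^*\zeta-\mu),\qquad f:=f_{n,1/w}.
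\end{equation}

\begin{lemma}\label{lem:lin}
Uniformly in $w$, $\zeta$ and $\mu\in\BB$, we have
$\E\ip{\ell}{S^{-1}\ell}=(1+o(1))M_n(1/w)$ and
\[
\E\Big\{L(\Delta_*)-\sum_{i\le n}f(Z_i)\zeta_i+\ip f\mu\Big\}^2=o(M_n).
\]
\end{lemma}
\begin{proof}
Write $S=S_n$, $\fhat_n=S_n^{-1}\ell$ and $m_n=\E L(\fhat_n)$, so that
$m_{n+1}\le m_n$. Expanding the square gives
\begin{equation}\label{eq:gap}
\E\ip{\fhat_n-f}{S_n(\fhat_n-f)}=m_n-M_n(1/w).
\end{equation}
Since $L(\Delta_*)=\sum_i\fhat_n(Z_i)\zeta_i-\ip{\fhat_n}{\mu}$, the mean
square in the lemma is at most a constant times~\eqref{eq:gap}. It therefore
suffices to prove that $m_n\le(1+o(1))M_n(1/w)$.

Add an independent point $Z=Z_{n+1}$. The equation
$S_{n+1}\fhat_{n+1}=\ell$ and exchangeability give
\begin{align}
\fhat_n&=\fhat_{n+1}+w(Z)\fhat_{n+1}(Z)\,S_n^{-1}\phi(Z),\label{eq:loo}\\
m_{n+1}&=\E\|\fhat_{n+1}\|^2+(n+1)\,\E[w(Z)\fhat_{n+1}(Z)^2].\label{eq:exch}
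\end{align}
Hence $\E\|\fhat_n-\fhat_{n+1}\|^2=O(m_n/n)$. Fix $\eps>0$, and let
$\mathcal A$ be the event that $w_+\ip{\phi(z)}{S_n^{-1}\phi(z)}\le\eps$ for
all $z\in\supp P$. Put $g=\E[\fhat_n1_{\mathcal A}]$. Jensen's inequality
and~\eqref{eq:loo} imply
\[
\|g\|^2\le\E\|\fhat_{n+1}\|^2+o(m_n),\qquad
P(wg^2)\le(1+\eps)^2\,\E[w(Z)\fhat_{n+1}(Z)^2].
\]
By~\eqref{eq:exch}, we obtain $Q_{n,1/w}(g)\le\{(1+\eps)^2+o(1)\}m_n$. On
the other hand,
$L(g)\ge m_n-\|\ell\|^2\,\mathbb P(\mathcal A^c)=(1-o(1))m_n$, by
Lemma~\ref{lem:lev} and the bound $m_n\ge M_n(1/w)\gtrsim1/n$. Now use
$M_n(1/w)\ge L(g)^2/Q_{n,1/w}(g)$, and let $\eps\to0$.
\end{proof}

Suppose that $w$ and $\chi$ are determined by $v$, and that the error of an
estimator differs from $\sum_if(Z_i)\zeta_i-\ip f\mu$ by $o(M_n)$ in mean
square, uniformly over the model. Then
\begin{equation}\label{eq:expand}
\Risk_n(\tauhat;v)=\|f\|^2+nP(f^2\chi)+o(M_n).
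\end{equation}

\subsection{Hiding the variance function}

Our lower bounds use a reference family of outcome laws $q_{u,\theta}$ with
mean $\theta$ and variance $u\in[a,b]$. In the Gaussian model,
$q_{u,\theta}=N(\theta,u)$. In the general model, put $y_0=\sqrt{2b}$ and
let $q_{u,\theta}$ be the law on $\{0,\pm y_0\}$ given by
\[
q_{u,\theta}(\pm y_0)=\frac{u+\theta^2\pm y_0\theta}{2y_0^2}.
\]
For $|\theta|\le\theta_0:=a/(2y_0)$, all three masses are bounded away from
zero and the fourth central moment is at most $8b^2$. In either model, write
$q_{\nu,\theta}=\int q_{u,\theta}\,d\nu(u)$. The Fisher information of this
family in $\theta$ tends to $I(\nu)$ as $\theta\to0$, uniformly in $\nu$.
For the three-point laws, this holds because $q_{u,\theta}$ is affine in $u$
and has information $1/u$ at $\theta=0$.

Let $\BB_0$ be the set of $\mu\in\BB$ with $|\mu|\le\theta_0$ on $\supp P$.
Let $\Risk_n^\circ(\tauhat;v)\le\Risk_n(\tauhat;v)$ be the
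risk~\eqref{eq:risk} restricted to $\mu\in\BB_0$ and
$Y\mid Z\sim q_{v(Z),\mu(Z)}$. Given $v\in\VV$, a Borel set $E$ and a
measure $\nu$, let $v^I$ and $v^J$ be the functions that agree with $v$ off
$E$ and equal $1/I(\nu)$ and $1/J(\nu)$, respectively, on $E$.

\begin{lemma}\label{lem:hide}
There is a sequence $\eps_n\to0$ such that the following hold for every $n$
and every estimator.
\begin{enumerate}
\item[(a)] The map $v\mapsto\Risk_n^\circ(\tauhat;v)$ is lower
semicontinuous on $\VV$.
\item[(b)] For every $v$, $E$ and finitely supported $\nu$, there are
functions $v_k\in\VV$, equal to $v$ off $E$, such that
\[
\lim_kM_t(v_k)=M_t(v^J)\ \text{ for all }t,\qquad
\liminf_k\Risk_n^\circ(\tauhat;v_k)\ge(1-\eps_n)M_n(v^I).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a sequence of experiments indexed by $\mu\in\BB_0$, and suppose
that for each $\mu$ the expectation of every bounded statistic converges to
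its value in a limit experiment. Along a subsequence with bounded risk, the
second moments of $\tauhat_n$ are bounded. Truncation then shows that its
means converge, and that its limiting variance is at most the limit inferior
of its variances. So the risk in the limit experiment is at most the limit
inferior of the risks. This proves (a), because convergence of $v$ in $L^1$
implies convergence of the data laws in total variation.

For (b), partition $E$ into finitely many cells of diameter at most $1/k$.
Since $P$ has no atoms, each cell can be split into pieces with relative
probabilities $\nu(\{u\})$. Let $v_k=u$ on the corresponding pieces. Then
$1_E1\{v_k=u\}\to\nu(\{u\})1_E$ weak-$*$ in $L^\infty(P)$. By uniform
continuity of $\phi$, the operators $P(\phi\otimes\phi/v_k)$ converge in
norm to $P(\phi\otimes\phi/v^J)$. This gives the first claim.

Let the \emph{mixed experiment} have outcome law $q_{\nu,\mu(z)}$ for
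$z\in E$ and $q_{v(z),\mu(z)}$ otherwise. For one observation, the
likelihood ratio of the $v_k$ experiment to the mixed one is bounded
uniformly in $k$, and converges weak-$*$ to $1$. The same is true for $n$
observations, because sums of product functions are dense in $L^1$. By the
first paragraph, $\liminf_k\Risk_n^\circ(\tauhat;v_k)\ge B^2+V$, where $B$
and $V$ are the worst-case absolute bias and variance in the mixed
experiment. We may assume that both are finite.

Let $g=f_{n,v^I}/\sqrt{M_n(v^I)}$ and $T=1/(\|g\|+\delta_n^{1/4})$. For
$|\theta|\le T$ we have $\|\theta g\|\le1$, and $|\theta g|\le\delta_n^{1/4}$
on $\supp P$. For large $n$, the segment $\mu=\theta g$ therefore lies in
$\BB_0$, and its Fisher information is at most
$\mathcal I=(1+o(1))\,nP(g^2/v^I)$. The $o(1)$ term depends only on
$(\delta_n,a,b)$. This family is differentiable in quadratic mean, and
$\tauhat_n$ has bounded variance along it. The Cram\'er--Rao inequality thus
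gives $|\frac d{d\theta}\E_\theta\tauhat_n|\le\sqrt{V\mathcal I}$.
Integrating over $[-T,T]$ yields
\[
\sqrt{M_n(v^I)}=L(g)\le B/T+\sqrt{V\mathcal I}
\le\sqrt{B^2+V}\,\sqrt{T^{-2}+\mathcal I}.
\]
Finally, $T^{-2}+\mathcal I\le Q_{n,v^I}(g)+o(1)=1+o(1)$. For the finitely
many remaining $n$, take $\eps_n=1$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:oracle} and
Theorem~\ref{thm:upper}}\label{sec:pfupper}

The error of KRR with weights $1/v$ is $\Delta_*$ with $w=1/v$ and
$\zeta_i=W_i/v(Z_i)$. So \eqref{eq:expand} gives the upper bound in
Proposition~\ref{prop:oracle}. The lower bound is Lemma~\ref{lem:hide}(b)
with $E=\emptyset$.

For Theorem~\ref{thm:upper}(b), take $E=\UU$ and abbreviate $I=I(\nu)$ and
$J=J(\nu)$. Then $M_n(v^I)=M_{nI}$, while
$M_{n/\GG}(v^J)=M_{nJ/\GG}\le(\GG I/J)M_{nI}$. Letting $J/I\to\GG$ proves
the claim.

\subsubsection{Main argument for part (a)}

We will show that both procedures satisfy~\eqref{eq:expand}, uniformly in
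$v$, with functions $w$ and $\chi$ such that
\begin{equation}\label{eq:key}
\chi\le2w-\frac1{cv}.
\end{equation}
This suffices. Indeed, since $L(f)=\|f\|^2+nP(wf^2)$, it implies that
\[
\|f\|^2+nP(f^2\chi)\le2L(f)-Q_{n/c,v}(f)\le M_{n/c}(v).
\]
In the general model, the error of $\KRR_\rho(Y)$ is exactly $\Delta_*$ with
$w=1/\rho$ and $\zeta=W/\rho$. Here $\chi=v/\rho^2$ and $c=\rho^2/(ab)$, so
that \eqref{eq:key} is equivalent to $(v-a)(b-v)\ge0$.

In the Gaussian model, take $\zeta=\psi(W)$ and
$w(z)=\E[\psi'(W)\mid Z=z]$. Then \eqref{eq:key} is the
condition~\eqref{eq:psi}, and $w_-:=1/(2cb)\le w\le1/\rho$. In view of
Lemma~\ref{lem:lin}, it remains to prove that
\begin{equation}\label{eq:goal}
\E\{L(\mu_k-\mu-\Delta_*)\}^2=o(M_n).
\end{equation}

\subsubsection{Proof of equation~\eqref{eq:goal}}

We condition on the design, and identify $w$ with the vector $(w(Z_i))_i$.
Put $S_0=\mathrm{Id}+\rho^{-1}\Phi^*\Phi$. Then
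$\KRR_\rho(y)=\rho^{-1}S_0^{-1}\Phi^*y$ and
$H=\rho^{-1}\Phi S_0^{-1}\Phi^*$. Since $0\preceq H\preceq\mathrm{Id}$, each
row of $H$ has squared norm at most $\delta$. The vector
$\beta=-\Phi S_0^{-1}\mu$ satisfies $\|\beta\|^2\le\rho$ and
$\beta_i^2\le\rho\delta$. The fitted errors $e_j=\Phi(\mu_j-\mu)$ are
obtained by setting $\theta=1$ in the recursion
\[
x_0=W,\qquad e_j=\theta\beta+Hx_j,\qquad x_{j+1}=e_j+\rho\,\psi(W-e_j).
\]
We regard these vectors as functions of $(W,\theta)$ with $\theta\in[0,1]$.
They are odd in $W$ at $\theta=0$, and their Jacobians have norm at most
$C^{j+1}$.

For a smooth Lipschitz function $F(W,\theta)$ that is odd in $W$ at
$\theta=0$, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:poin}
\E F(W,\theta)^2\le b\,\E\|\nabla_WF(W,\theta)\|^2
+\sup_{\theta'\in[0,1]}\big|\E\,\partial_\theta F(W,\theta')\big|^2.
\end{equation}
Each coordinate of $e_j$ is $C^{j+1}\sqrt\delta$-Lipschitz, so
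\eqref{eq:poin} yields $\E e_{j,i}^2\le C^{j+1}\delta$ for all $\theta$.

\paragraph{Controlling the linearization error:} Let
$r_j=\psi(W-e_j)-\psi(W)+w\circ e_j$, and fix a unit vector
$u\in\mathbb R^n$. Define
\[
D_1=u\circ\{\psi'(W-e_j)-\psi'(W)\},\qquad D_2=u\circ\{w-\psi'(W)\}.
\]
The differential of $F=\ip u{r_j}$ is
\[
dF=\ip{D_1}{dW-de_j}+\ip{HD_2}{dx_j}+\ip{D_2}{\beta}\,d\theta.
\]
Since $\psi''$ is bounded, $\E\|D_1\|^2\le C^{j+1}\delta$. The coordinates
of $D_2$ are independent and centered, so that
$\E\|HD_2\|^2=\sum_i(H^2)_{ii}\,\E D_{2,i}^2\le C\delta$ and
$\E\ip{D_2}\beta=0$. Applying~\eqref{eq:poin}, we find that
\begin{equation}\label{eq:rem}
\E\ip u{r_j}^2\le C^{j+1}\delta.
\end{equation}

\paragraph{Contraction:} Set $\theta=1$ and $\Delta_j=\mu_j-\mu$. With $S$
and $\Delta_*$ as in~\eqref{eq:S}, the iteration~\eqref{eq:iter} becomes
\[
S_0(\Delta_{j+1}-\Delta_*)=(S_0-S)(\Delta_j-\Delta_*)+\Phi^*r_j.
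\]
For a random element $g$ of $\HH$, define the seminorm
$N(g)=\sup_{\|u\|\le1}\{\E\ip u{S_0^{1/2}g}^2\}^{1/2}$. We have
$\rho w_-S_0\preceq S\preceq S_0$ and $\|\Phi S_0^{-1/2}\|^2\le\rho$. These
bounds and the formula $\Delta_0=S_0^{-1}(\rho^{-1}\Phi^*W-\mu)$ give
$N(\Delta_0)+N(\Delta_*)\le C$. Together with~\eqref{eq:rem}, they also give
$N(\Delta_{j+1}-\Delta_*)\le(1-\rho w_-)N(\Delta_j-\Delta_*)+C^{j+1}\sqrt\delta$.
Therefore
\[
N(\Delta_k-\Delta_*)\le C(1-\rho w_-)^k+C^{k+1}\sqrt\delta=:\epsilon(\delta).
\]
By the choice of $k$, the function $\epsilon$ is bounded on $(0,1]$ and
tends to zero at the origin. The conditional mean square
in~\eqref{eq:goal} is at most $\epsilon(\delta)^2\ip\ell{S_0^{-1}\ell}$. The
second factor is at most $\|\ell\|^2$, and has expectation $O(M_n)$ by
Lemma~\ref{lem:lin}. By Lemma~\ref{lem:lev}, the probability that $\delta$
exceeds any fixed positive number is exponentially small. Taking
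expectations proves~\eqref{eq:goal}. Finally, the bound $N(\Delta_k)\le C$,
and its analogue for $\Delta_0$ in the general model, give the pointwise
moment bound used after Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:dich}}\label{sec:pfdich}

Let $\mathcal U$ be the set of $v\in\VV$ for which $(\eta_{n,v})_n$ is
uniformly integrable.

\subsubsection{Proof of part (a)}

The variance of $Y$ given a cell is the cell average of $v$ plus the cell
variance of $\mu$. As the mesh vanishes, the first term converges to $v$ in
$L^1(P)$, and the second converges to zero uniformly over $\BB$. By the
fourth moment bound, the expected sampling error on a cell of probability
$p$ is at most $C(n_0p)^{-1/2}$. Its integral over the at most $n^{1/4}$
cells is at most $Cn^{-1/8}$. Thus $\E P|\vhat-v|\to0$, uniformly in $\mu$
and the noise law. With $n'=n-n_0$ and $v\in\mathcal U$, it follows that
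\begin{equation}\label{eq:ui}
\E\,P(\eta_{n',v}|\vhat-v|)\to0.
\end{equation}
Apply Lemma~\ref{lem:lin} conditionally on $\vhat$. Up to $o(M_n)$ in mean
square, the estimation error equals
\[
\sum_{i>n_0}f_{n',\vhat}(Z_i)W_i/\vhat(Z_i)-\ip{f_{n',\vhat}}{\mu}.
\]
By~\eqref{eq:pert}, replacing $\vhat$ by $v$ here changes the expression by
at most $CM_n\,\E P(\eta_{n',v}|\vhat-v|)$ in mean square. This is $o(M_n)$
by~\eqref{eq:ui}. So \eqref{eq:expand} shows that the risk is
$(1+o(1))M_{n'}(v)$, and $M_{n'}(v)\le(n/n')M_n(v)$.

\subsubsection{Proof of part (b)}

Suppose that some $\tauhat$ adapts on a set that is not meager. We must show
that $\mathcal U=\VV$. We first obtain uniform integrability on a large set,
and then extend it to all of $\VV$ by analytic continuation.

\paragraph{Step 1: A large subset of $\mathcal U$.} For positive integers
$j$ and $m$, let
\[
\mathcal F_{j,m}=\{v\in\VV:\Risk_n^\circ(\tauhat;v)\le(1+1/j)M_n(v)
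\text{ for all }n\ge m\}.
\]
These sets are closed, by Lemma~\ref{lem:hide}(a) and~\eqref{eq:pert}. Put
$\mathcal G=\bigcap_j\bigcup_m\operatorname{int}\mathcal F_{j,m}$. The
boundaries of the sets $\mathcal F_{j,m}$ are nowhere dense, so $\mathcal G$
contains the adaptation set up to a meager set. Hence the $G_\delta$ set
$\mathcal G$ is dense in some nonempty open set $\mathcal O\subset\VV$.

We claim that $\mathcal G\subset\mathcal U$. Fix $v\in\mathcal G$ and $j$,
and choose $m$ with $v\in\operatorname{int}\mathcal F_{j,m}$. Let $\nu$ be
uniform on $\{a,b\}$. If $P(E)$ is small enough, every modification of $v$
on $E$ lies in $\mathcal F_{j,m}$. Lemma~\ref{lem:hide}(b) then gives
$(1-\eps_n)M_n(v^I)\le(1+1/j)M_n(v^J)$ for $n\ge m$. On the other hand,
\eqref{eq:id} gives
\[
M_n(v^I)-M_n(v^J)\ge\{1-I(\nu)/J(\nu)\}\,M_n(v^J)\,P(\eta_{n,v^J}1_E).
\]
It follows that $P(\eta_{n,v^J}1_E)\le C(1/j+\eps_n)$. Since $v=v^J$ off
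$E$, the bound~\eqref{eq:pert} implies
$n\|f_{n,v}-f_{n,v^J}\|_2^2\le CM_n(1/j+\eps_n)$. Therefore
$P(\eta_{n,v}1_E)\le C(1/j+\eps_n)$. As $j$ is arbitrary and each
$\eta_{n,v}$ is bounded, we conclude that $v\in\mathcal U$.

\paragraph{Step 2: A curve from any point into this set.} Fix $v_0\in\VV$.
Let $\mathcal C$ be the set of measurable families $w_\theta(z)$ that are
real polynomials of degree at most two in $\theta$, with $w_0=1/v_0$ and
$w_\theta(z)\in[1/b,1/a]$ for $\theta\in[0,1]$. This set is complete under
the metric $P\max_{\theta\in[0,1]}|w_\theta-w'_\theta|$.

For $\vartheta\in[1/2,1]$, the continuous map $w\mapsto1/w_\vartheta$ from
$\mathcal C$ to $\VV$ is onto and open. It is onto because, for any
measurable $u:\UU\to[1/b,1/a]$, the family
\[
w^{(u)}_\theta=u+(w_0-u)(1-\theta/\vartheta)^2
\]
lies in $\mathcal C$ and equals $u$ at $\vartheta$. To see that it is open,
let $w\in\mathcal C$, and let $g_k\to w_\vartheta$ in $L^1$ with
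$1/g_k\in\VV$. Set $u_k=1/a$ where $g_k>w_\vartheta$, and $u_k=1/b$
elsewhere. Let $\lambda_k=(g_k-w_\vartheta)/(u_k-w_\vartheta)\in[0,1]$, with
$0/0=0$. Then $\lambda_k\to0$ in probability. So the families
$(1-\lambda_k)w+\lambda_kw^{(u_k)}$ converge to $w$ in $\mathcal C$, and
they equal $g_k$ at $\vartheta$.

The set $\mathcal G'=\mathcal G\cup(\VV\setminus\overline{\mathcal O})$ is a
dense $G_\delta$. Its preimage under each of these continuous open maps is
again a dense $G_\delta$. By Baire's theorem, there is a $w\in\mathcal C$
with $1/w_1\in\mathcal O$ and with $1/w_\vartheta\in\mathcal G'$ for all
rational $\vartheta\in[1/2,1]$. For rational $\vartheta\le1$ close to $1$,
we then have $1/w_\vartheta\in\mathcal O\cap\mathcal G'\subset\mathcal U$.

\paragraph{Step 3: Analytic continuation.} The polynomials $w_\theta(z)$
have uniformly bounded coefficients. Hence
$\operatorname{Re}w_\theta\ge1/(2b)$ on a connected complex neighborhood of
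$[0,1]$. On this neighborhood,
\[
f_n(\theta)=\{\mathrm{Id}+nP(w_\theta\,\phi\otimes\phi)\}^{-1}\ell
\]
is holomorphic with values in the complexification of $\HH$. Pairing its
defining equation with $f_n(\theta)$ and taking real parts gives
$Q_{n,2b}(f_n(\theta))\le|L(f_n(\theta))|$, and so
$Q_{n,2b}(f_n(\theta))\le M_n(2b)$.

Take any integers $n_j$ and sets $E_j$ with $P(E_j)\to0$. The holomorphic
$L^2(P)$-valued functions
$F_j(\theta)=(n_j/M_{n_j})^{1/2}\,1_{E_j}f_{n_j}(\theta)$ are uniformly
bounded. By Step~2, they tend to zero on a set that accumulates at $1$.
Choose unit vectors $u_j\in L^2(P)$ with $\ip{F_j(0)}{u_j}=\|F_j(0)\|_2$.
Vitali's theorem, applied to the scalar functions $\ip{F_j(\theta)}{u_j}$,
gives $\|F_j(0)\|_2\to0$. Thus $P(\eta_{n_j,v_0}1_{E_j})\to0$, which means
that $v_0\in\mathcal U$. \qed

\subsubsection{Proof of Corollary~\ref{cor:free}}\label{sec:pfcor}

Let $(\lambda_j,g_j)$ be an orthonormal eigensystem of the compact operator
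$P(\phi\otimes\phi/v)$ on $\HH$, and put $\ell_j=L(g_j)$. The functions
$g_j$ are orthogonal in $L^2(P/v)$ with squared norms $\lambda_j$, and
\[
tM_t(v)=\sum_j\frac{t\ell_j^2}{1+t\lambda_j},\qquad
tf_{t,v}=\sum_j\frac{t\ell_j}{1+t\lambda_j}\,g_j.
\]
If the efficiency bound $\sum_j\ell_j^2/\lambda_j$ is finite, then
$tf_{t,v}$ converges in $L^2(P)$ by dominated convergence. So $\eta_{t,v}$
converges in $L^1(P)$. If instead $M_t$ is slowly varying, then
$M_t(v)\sim M_t$, because $M_{t/a}\le M_t(v)\le M_{t/b}$. Taking $v'=2v$
in~\eqref{eq:id} gives $\frac12P\eta_{t,v}\le M_{t/2}(v)/M_t(v)-1\to0$. In
both cases $v\in\mathcal U$. \qed

\subsection{Proof of Theorem~\ref{thm:full}}\label{sec:pffull}

Let $\Lambda$ be any number smaller than the right-hand side
of~\eqref{eq:full}. Since $M_t$ is nonincreasing and $tM_t$ is
nondecreasing, we can choose a finitely supported $\nu$, with $J/I$ close
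enough to $\GG$, such that $\limsup_nM_{nI}/M_{nJ/c}>\Lambda$. The sets
\[
\mathcal O_m=\{v\in\VV:\Risk_n^\circ(\tauhat;v)>\Lambda M_{n/c}(v)
\text{ for some }n\ge m\}
\]
are open. We show that they are dense.

By hypothesis, there are numbers $\kappa_n\to0$ such that the sets
$E_n=\{\eta_{nI,1}+\eta_{nJ/c,1}>\kappa_n\}$ satisfy $P(E_n)\to0$. Fix
$v\in\VV$, and form $v^I$ and $v^J$ using $E_n$. These functions differ from
the constants $1/I$ and $1/J$ only off $E_n$, where both profiles are at
most $\kappa_n$. Applying~\eqref{eq:pert} at these two constants gives
\[
M_n(v^I)=(1+o(1))M_{nI},\qquad M_{n/c}(v^J)=(1+o(1))M_{nJ/c}.
\]
By Lemma~\ref{lem:hide}(b), for infinitely many $n$ there is a function in
$\mathcal O_m$ that agrees with $v$ off $E_n$. Hence $\mathcal O_m$ is
dense. Intersecting over $m$ and over rational $\Lambda$
proves~\eqref{eq:full}.

If $M_t$ is not slowly varying, the right-hand side of~\eqref{eq:full}
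exceeds $1$ for every $c<\GG$. By Baire's theorem, \eqref{eq:price} then
fails at some $v$. Together with Theorem~\ref{thm:upper}, this gives
$c^*=\GG$. \qed

\subsection{Proof of Theorem~\ref{thm:sob}}\label{sec:pfsob}

By Corollary~\ref{cor:free} and Theorem~\ref{thm:full}, only the first
assertion needs proof. We magnify the least favorable function around a
typical point, and show that the limit solves an equation that has no
nonzero tempered solution.

Let $p$ be the density of $P$, and let $g_t=f_{t,1}/\sqrt{M_t}$, so that
$Q_{t,1}(g_t)=1$ and $\eta_{t,1}=tg_t^2$. Suppose that $tM_t\to\infty$ but
that $P(tg_t^2>\eps)\ge\eps$ along a sequence $t\to\infty$.

\paragraph{Choice of a point:} The measures
\[
dm_t=\Big\{\sum_{|\gamma|=s}c_\gamma(\partial^\gamma g_t)^2+tp\,g_t^2\Big\}dz
+d|L|
\]
have uniformly bounded mass. By the Hardy--Littlewood maximal inequality and
the absolute continuity of $P$, there is a constant $\Lambda$, independent
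of $t$, such that
\begin{equation}\label{eq:max}
m_t(B(z,r))\le\Lambda r^d\quad\text{for all }r>0
\end{equation}
holds for all $z$ outside a set of probability $\eps/3$. By the Lebesgue
differentiation theorem and Egorov's theorem, there is also a set of
probability at least $1-\eps/3$ with three properties: it lies at positive
distance from the boundary, $p$ is bounded above and away from zero on it,
and $r^{-d}\int_{B(z,r)}|p-p(z)|\to0$ uniformly on it as $r\to0$. We can
thus choose a point $z_t$ in this set that satisfies both~\eqref{eq:max} and
$tg_t(z_t)^2>\eps$. Along a subsequence, $p(z_t)\to p_*\in(0,\infty)$.

\paragraph{Passage to the limit:} Put $h=t^{-1/(2s)}$,
$u_t(x)=\sqrt t\,g_t(z_t+hx)$ and $p_t(x)=p(z_t+hx)$. Then $p_t\to p_*$ in
$L^1_{\rm loc}(\mathbb R^d)$. For each $R$ and all large $t$, the
bound~\eqref{eq:max} gives
\[
\int_{B(0,R)}\Big\{\sum_{|\gamma|=s}c_\gamma(\partial^\gamma u_t)^2
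+p_tu_t^2\Big\}\le\Lambda R^d.
\]
By the Poincar\'e inequality, $u_t$ is the sum of a polynomial of degree
less than $s$ and a remainder that is bounded in $H^s(B(0,R))$, hence in sup
norm. The polynomial is then bounded in $L^2(p_t)$. Its coefficients are
bounded as well, because the Gram matrices of the monomials under $p_t$
converge to a positive definite matrix. So $u_t$ is bounded in
$H^s(B(0,R))$ for every $R$. Since $s>d/2$, a subsequence converges weakly
in $H^s_{\rm loc}$, and locally uniformly, to a function $u$ with
\[
u(0)^2\ge\eps,\qquad p_*\int_{B(0,R)}u^2\le\Lambda R^d\quad\text{for all }R.
\]

\paragraph{The limiting equation:} Given $\zeta\in C_c^\infty(B(0,R))$,
define $\varphi\in\HH$ by $\varphi(z_t+hx)=t^{-1/2}\zeta(x)$. After a change
of variables, the identity $Q_{t,1}(g_t,\varphi)=L(\varphi)/\sqrt{M_t}$
reads
\[
\sum_{|\gamma|\le s}c_\gamma h^{2(s-|\gamma|)}
\int\partial^\gamma u_t\,\partial^\gamma\zeta+\int p_tu_t\zeta
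=\frac{L(\varphi)}{h^d\sqrt{M_t}}.
\]
By~\eqref{eq:max}, the right-hand side has absolute value at most
$\Lambda R^d\|\zeta\|_\infty/\sqrt{tM_t}$, which tends to zero. The limit
$u$ is therefore a tempered distribution whose Fourier transform satisfies
$(\sum_{|\gamma|=s}c_\gamma y^{2\gamma}+p_*)\,\widehat u(y)=0$. The
multiplier is strictly positive, so $u=0$. This contradicts
$u(0)^2\ge\eps$. \qed

\section{Discussion}

Whether an unknown variance function is costly depends on where the optimal
estimator collects its noise. If the noise is spread over the design, an
$L^1$-consistent variance estimate is enough, even when there is no overlap.
If it comes from sets of vanishing probability, the price is the same as if
the variance of each observation were hidden. For Sobolev classes, the second
case occurs as soon as the efficiency bound is infinite, unless the rate is so
slow that the noise level does not matter. Several questions remain open.
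\begin{itemize}
\item For a general kernel, part of the variance profile may escape while the
rest stays spread out. Theorem~\ref{thm:dich} rules out exact adaptation in
this case, but we have not computed the price.
\item Our exact constants concern the risk~\eqref{eq:risk}. They transfer to
the mean-squared error only up to a factor of two in the risk.
\item We assumed that the design has no atoms. When it has atoms, repeated
observations reveal the variance at frequently visited points, and the right
criterion should involve the numbers of visits.
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:G}}\label{app:G}

\paragraph{General model:} Integrating the inequality $u+ab/u\le a+b$ gives
$1/I+abJ\le a+b$. By the arithmetic-geometric mean inequality,
$J/I\le(a+b)^2/(4ab)=(\varkappa+\varkappa^{-1})^2/4$. Equality holds when
$\nu$ is uniform on $\{a,b\}$.

\paragraph{Order of the Gaussian constant:} By scaling, we may take $b=1$
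and $a=\varkappa^{-2}$. Let $q_u$ be the $N(0,u)$ density, and let
$q=\int q_u\,d\nu(u)$. Then $-q'(y)/y=\int u^{-1}q_u(y)\,d\nu(u)$, and each
$q_u$ gives mass at least $1/4$ to $\{|y|\ge1/\varkappa\}$. Since
$q\le q(0)$ and $2q(0)=\int|q'|\le\sqrt I$, the Cauchy--Schwarz inequality
gives
\[
\frac J4\le\int_{|y|\ge1/\varkappa}\frac{|q'(y)|}{|y|}\,dy
\le\sqrt I\,\sqrt{2\varkappa q(0)}\le\sqrt\varkappa\,I^{3/4}.
\]
As $I\ge1$, we conclude that $\GG\le4\sqrt\varkappa$.

For the converse, let $\nu$ put mass $m=\varkappa^{-3/2}/2$ at $a$ and the
rest at $1$. Then $J\ge\sqrt\varkappa/2$. Direct integration gives
$\int(q_a')^2/q_1=\varkappa^6(2\varkappa^2-1)^{-3/2}\le\varkappa^3$. Using
$q\ge(1-m)q_1$, we obtain $I\le2+4m^2\varkappa^3=3$. Hence
$\GG\ge\sqrt\varkappa/6$.

\paragraph{Finite mixtures and the score:} We have $(q')^2/q\le Cy^2q_b(y)$
uniformly in $\nu$. By dominated convergence, $I$ is weakly continuous in
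$\nu$, so finitely supported measures suffice in the definition of $\GG$.
Integration by parts gives
$\int(2\psi'-\psi^2)q=I-\int(\psi+q'/q)^2q$. Since $q'/q$ is odd, the
supremum of this expression over odd $\psi\in C_c^\infty$ is $I$.

The function $(\psi,\nu)\mapsto\int(2\psi'-\psi^2)q-J(\nu)/c$ is concave in
$\psi$. It is affine and continuous in $\nu$, which ranges over a compact
convex set. By Ky Fan's minimax theorem, its sup-min equals
\[
\min_\nu\{I(\nu)-J(\nu)/c\}\ge(1/\GG-1/c)/b>0.
\]
So a single $\psi$ makes it positive for all $\nu$. Taking $\nu$ to be a
point mass gives~\eqref{eq:psi}. \qed

\section{Proof of Proposition~\ref{prop:extra}}\label{app:extra}

The polynomials $T_j$ are orthogonal in both $\HH$ and $L^2(P)$, with
$\|T_j\|=e^{\lambda j}$, $\|T_j\|_2\asymp1$ and $L(T_j)=\cosh(\beta j)$.
Therefore
$M_t\asymp\sum_je^{2\beta j}/(e^{2\lambda j}+t)\asymp t^{-1+\beta/\lambda}$.

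Fix $v\in\VV$, and put $k=\lfloor\log n/(2\lambda)\rfloor$. Write
\[
u=\sqrt{n/M_n(v)}\,f_{n,v}=\sum_m\theta_mT_{k+m},
\]
where $\theta_m=0$ for $m<-k$, so that $\eta_{n,v}=u^2/v$. From
$Q_{n,v}(u)=n$ we get $\sum_m(1+e^{2\lambda m})\theta_m^2\le C$. Let $u^N$
be the part of the sum with $|m|\le N$; it is bounded by $C\sqrt N$ on
$[-1,1]$. Test the defining equation of $f_{n,v}$ against $u-u^N$. Since
$\sqrt{nM_n}\asymp e^{\beta k}$, this yields
\begin{equation}\label{eq:tail}
\|u-u^N\|_2^2\le C\sum_{|m|>N}e^{\beta m}|\theta_m|
+C\,\big|P\{u^N(u-u^N)/v\}\big|.
\end{equation}
The first term is at most $Ce^{-N\min(\beta,\lambda-\beta)}$.

From any sequence $n\to\infty$, extract a subsequence along which each
$\theta_m$ converges to a limit $\theta_m^*$. Given $\eps>0$, choose $N_0$
such that $\sum_{|m|>N_0}(\theta_m^*)^2<\eps^2$ and
$e^{-N_0\min(\beta,\lambda-\beta)}\le\eps$. Choose a polynomial $r$ with
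$\|1/v-r\|_2\le\eps/\sqrt{N_0}$, and set $N=N_0+\deg r$. For large $n$, the
identity $2T_iT_j=T_{i+j}+T_{|i-j|}$ shows that $P\{r\,u^{N_0}(u-u^N)\}=0$.
We also have $\|u^N-u^{N_0}\|_2\le\eps$ eventually. The second term
in~\eqref{eq:tail} is then at most $C\eps$.

Along the subsequence, $u$ is thus eventually within $C\sqrt\eps$ in
$L^2(P)$ of a uniformly bounded sequence, for every $\eps$. Hence every
subsequence of $(\eta_{n,v})_n$ has a uniformly integrable further
subsequence, and so the whole sequence is uniformly integrable.
Theorem~\ref{thm:dich}(a) completes the proof. \qed

\end{document}
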